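# Sharp Convergence Rates of a Smoothing Implicit Programming Approach with Selected Scenarios for a Class of Stochastic Generalized Semi-Infinite Programs

Claude

*Autonomous unpublished manuscript*

**Abstract:** We consider a stochastic generalized semi-infinite program with an expected value constraint, $n$ decision variables in a compact set, and an arbitrary compactly supported distribution. The lower level problems are assumed to be generalized convex, with nonempty bounded solution sets on which the Mangasarian-Fromovitz condition holds. We extend the global convergence theorem of Ling, Chen, Fukushima and Qi beyond finite distributions, and determine how fast their smoothing method converges with $L$ suitably selected and weighted scenarios. For $C^3$ data that satisfy their linear independence and negative definiteness conditions at the optimal decisions, the constraint violation and the excess in the objective are $O(L^{-1/2-5/(2n)})$. For convex lower level problems with $C^2$ semialgebraic or analytic data, both conditions can be dropped, and the bound is $O(L^{-1/2-3/(2n)})$. In the worst case, no choice of scenarios improves either order.

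**Key words:** *stochastic generalized semi-infinite programming, smoothing implicit programming method, scenario reduction, global convergence, rate of convergence*

**Mathematics Subject Classification:** *90C15, 90C31, 90C34*

## 1 Introduction

In a generalized semi-infinite programming (GSIP) problem, an inequality is imposed for every index $u$ in a set that moves with the decision $x$. If the data also depend on a random vector $\omega$, each pair $(x,\omega)$ gives a lower level problem

$$Q(x,\omega):\qquad \max_u\ g(x,u,\omega)\quad\text{s. t.}\quad h(x,u,\omega)\le 0,$$

whose optimal value we denote by $v(x,\omega)$. Ling, Chen, Fukushima and Qi [11] introduced the expected value model

$$\begin{array}{ll}\min\limits_{x\in X}&F(x):=E_P[f(x,\omega)]\\ \text{s. t.}&V(x):=E_P[v(x,\omega)]\le0.\end{array}\tag{1.1}$$

Here $P$ is a probability distribution on a compact set $\Omega\subset\mathcal R^s$, and $f:\mathcal R^n\times\Omega\to\mathcal R$ and $(g,h):\mathcal R^n\times\mathcal R^r\times\Omega\to\mathcal R\times\mathcal R^J$ are continuous. We suppose that $X\subset\mathcal R^n$ is compact and that (1.1) is feasible. Remark 4.1 deals with the case $X=\mathcal R^n$ of [11].

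The method of [11] smooths the first order conditions of $Q(x,\omega)$ and treats their solution as an implicit function of $x$. The main result [11, Theorem 4.2] states that the limit of global solutions of the smoothed problems solves (1.1) globally. It requires a finite distribution, the linear independence constraint qualification (LICQ), a negative definite Hessian of the lower level Lagrangian, and a stability condition. Unique solvability of the smoothed systems and convergence of the iterates are assumed, and no rate is given.

For deterministic problems, this smoothing was studied by Stein and Still [22] and Stein and Winterfeld [23]; other global methods appear in [10, 15]. Borges, Sagastizábal and Solodov [2] developed a regularized barrier smoothing for two-stage problems with degenerate convex second stage.

A general distribution has to be replaced by one with finitely many atoms, called scenarios. Their number $L$ is the number of nonlinear systems to be solved at each trial point $x$. Monte Carlo sampling gives errors of order $L^{-1/2}$ [19], also for nonsmooth definable integrands [16]. Quantization gives $L^{-1/s}$ or $L^{-2/s}$, according to the smoothness in $\omega$ [17]. Quasi-Monte Carlo methods can approach $L^{-1}$ for linear two-stage problems, under conditions on the density and the effective dimension [8]. Henrion and Römisch [9] proposed choosing scenarios that minimize the uniform error of the expected value function.

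In this paper, we determine the best worst-case order that the smoothing method can attain. Let $F^*$ and $X^*$ be the optimal value and the solution set of (1.1), and put

$$e(x)=\max\{V(x),\,F(x)-F^*\}.$$

This function is nonnegative on $X$ and vanishes exactly on $X^*$. Under generalized convexity and a Mangasarian-Fromovitz condition (Assumptions A and B below), we prove global convergence for every $P$. We then show that $L$ selected scenarios give $e(x)=O(L^{-\alpha})$ at the global solutions of the smoothed problem, where

$$\alpha=\begin{cases}\dfrac12+\dfrac5{2n}&\text{for } C^3\text{ data with the LICQ and a negative definite Hessian on }X^*\times\Omega,\\[2mm] \dfrac12+\dfrac3{2n}&\text{for convex lower level problems with definable }C^2\text{ data.}\end{cases}\tag{1.2}$$

These exponents do not depend on $s$, $r$ or $J$, and $P$ need not have a density. Examples with $s=n$ show that both orders are sharp.

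The closest results come from approximation theory. For mixtures of the functions $(a^Tx+b)_+^m$, the order $L^{-1/2-(2m+1)/(2n)}$ was obtained by Matoušek [12] for $m=1$, up to a logarithm in low dimensions, and by Siegel [21] in general. The lower bound for $m=1$ is due to Bourgain, Lindenstrauss and Milman [3]. Our reduction scheme follows the partial coloring and chaining arguments of [12, 21]. Those papers rely on the combinatorics of hyperplanes. In the first case of (1.2), however, the active constraints change along zero sets of arbitrary smooth functions, and no such count is available. We replace it by a convex function that controls the gradient of $v$. To our knowledge, neither order in (1.2) was known for these classes of value functions.

Section 2 develops the scenario reduction. Section 3 studies the lower level value function and its smoothing. Section 4 contains the algorithm, the convergence theorems and the lower bounds, and Section 5 closes with remarks and an example.

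We write $\|\cdot\|$ for the Euclidean norm, $U$ for the closed unit ball, $t_+=\max\{t,0\}$ and $\partial_i=\partial/\partial x_i$. A data function is of class $C^m$ if its derivatives in $(x,u)$ up to order $m$ exist and are continuous in $(x,u,\omega)$. *Definable* means definable in a fixed o-minimal expansion of the real field [4]. Semialgebraic functions and restrictions of real analytic functions to closed balls are definable in one such structure. In proofs, $C$ denotes a constant that may change from line to line.

## 2 Reduction to a Finite Distribution

In this section, we isolate a property of an integrand that allows its expectation to be approximated with few scenarios.

**Definition 2.1.** *Let $K\subset\mathcal R^n$ be compact and $\beta>0$. A continuous function $\psi:K\times\Omega\to\mathcal R$ has order $\beta$ on $K$ if there is a constant $M$ with the following property. For any $N$ and $\omega_1,\dots,\omega_N\in\Omega$, there are a dense set $Z\subset K$, a pseudometric $d$ on $Z$, and subspaces $H(x)\subset\mathcal R^N$, $x\in Z$, of dimension at most $M$, such that*

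*(a) for $0<t\le1$, the space $(Z,d)$ has a $t$-net of at most $Mt^{-n}$ points;*

*(b) for $x,x'\in Z$, the vector $\boldsymbol\psi(x')=(\psi(x',\omega_l))_{l=1}^N$ satisfies*
$$\operatorname{dist}(\boldsymbol\psi(x'),H(x))\le M\sqrt N\,d(x,x')^\beta .$$

On a singleton $K=\{x\}$, every continuous function has every order: take for $H(x)$ the span of $\boldsymbol\psi(x)$.

We quote two facts about the standard Gaussian measure $\gamma_N$ on $\mathcal R^N$.

**Lemma 2.1.** *(1) (Šidák [20]) For at most countably many unit vectors $a_j$ and numbers $\lambda_j>0$,*
$$\gamma_N\{\xi\mid |a_j^T\xi|\le\lambda_j\text{ for all }j\}\ge\prod_j\gamma_1([-\lambda_j,\lambda_j]).$$

*(2) (Rothvoss [18]) There are absolute constants $c_0>0$ and $N_0\in\mathbb N$ with the following property. Let $N\ge N_0$, and let $B\subset\mathcal R^N$ be closed, convex and symmetric, with $\gamma_N(B)\ge \exp(-c_0N)$. Then, with probability at least $1/2$, the projection of a standard Gaussian vector onto $B\cap[-1,1]^N$ has at least $c_0N$ entries equal to $\pm1$.*

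**Algorithm 2.1.** *Take continuous functions $\psi^i:K_i\times\Omega\to\mathcal R$, $i=1,\dots,q$, with $K_i$ compact, an exponent $\alpha>0$, an integer $L\ge2N_0$, and a finite distribution on $\Omega$. While the current distribution has $S>L$ atoms, perform the following round.*

1. *Let $\omega_1,\dots,\omega_N$ be the $N=\lfloor S/2\rfloor$ lightest atoms, with weights $p_l$. Let $B(\Delta)$ be the set of $\xi\in\mathcal R^N$ such that*
$$\Big|\sum_lp_l\xi_l\Big|\le\Delta,\qquad\Big|\sum_lp_l\xi_l\psi^i(x,\omega_l)\Big|\le\Delta\quad(x\in K_i,\ i=1,\dots,q).$$
2. *For $\nu=1,2,\dots$, project a new standard Gaussian vector onto $B(\nu N^{-\alpha})\cap[-1,1]^N$, until the projection $\xi$ has at least $c_0N/2$ entries equal to $-1$.*
3. *Replace each $p_l$ by $p_l(1+\xi_l)$, delete the atoms of weight zero, and normalize the total mass to one.*

**Proposition 2.1.** *Suppose that each $\psi^i$ has order $\beta$ on $K_i$, and let $\alpha=1/2+\beta/n$. Then Algorithm 2.1, started from $S_0$ atoms, uses $O(\log S_0)$ projections in expectation. The largest total change it makes to the integrals of $\psi^i(x,\cdot)$, $x\in K_i$, has expectation $O(L^{-\alpha})$, uniformly in the initial distribution.*

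*Consequently, there is a constant $C$ such that, for every $P$ and every $L\ge2N_0$, some distribution $P^{(L)}$ on $\Omega$ with at most $L$ atoms satisfies*

$$\max_i\max_{x\in K_i}\big|E_{P^{(L)}}[\psi^i(x,\omega)]-E_P[\psi^i(x,\omega)]\big|\le CL^{-\alpha}.\tag{2.3}$$

*Proof.* We count the constant function $1$, on a singleton, among the $\psi^i$, and use a common constant $M$. Consider one round and put $D=\operatorname{diag}(p_1,\dots,p_N)$. At least $N$ atoms are as heavy as each $\omega_l$, so $\|D\|\le1/N$. We first show that

$$\gamma_N(B(C_1N^{-\alpha}))\ge \exp(-c_0N)\tag{2.4}$$

with $C_1$ independent of the round.

For each $\psi=\psi^i$ and $j\ge0$, choose a $2^{-j}$-net $Z_j$ with at most $M2^{jn}$ points. For $j\ge1$, give each $z\in Z_j$ a parent $z'\in Z_{j-1}$ with $d(z,z')\le2^{1-j}$, and set $H_j(z)=D(H(z)+H(z'))$. For $z\in Z_0$, set $H_0(z)=DH(z)$. Fix an orthonormal basis of each $H_j(z)$. For an integer $j_0$, put

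$$\lambda_j=2^{2\beta(j-j_0)}\quad(j\le j_0),\qquad\lambda_j=2^{\beta(j-j_0)/2}\quad(j>j_0).$$

Let $B'$ be the set of $\xi$ with $|a^T\xi|\le\lambda_j$ for every basis vector $a$ of level $j$, for all $i$ and $j$.

The number $-\log\gamma_1([-\lambda,\lambda])$ is at most $C(1+\log(1/\lambda))$ for $\lambda\le1$, and at most $C\exp(-\lambda^2/2)$ for $\lambda\ge1$. Level $j$ has at most $2qM^22^{jn}$ basis vectors. Summing over $j$ and using Lemma 2.1 (1), we obtain $-\log\gamma_N(B')\le C_22^{j_0n}$, where $C_2$ is independent of $j_0$. Let $j_0$ be the largest integer, possibly negative, with $C_22^{j_0n}\le c_0N$. Then $\gamma_N(B')\ge \exp(-c_0N)$ and $2^{-j_0}\le CN^{-1/n}$.

Take $\xi\in B'$, $x\in Z$ and an integer $j_1\ge0$. Choose $z_{j_1}\in Z_{j_1}$ within $2^{-j_1}$ of $x$, and let $z_{j-1}$ be the parent of $z_j$. Then $d(x,z_j)\le2^{1-j}$. Let $b_j$ be the projection of $\boldsymbol\psi(x)$ onto $H(z_j)$, and let $b_{-1}=0$. Property (b) and the boundedness of $\psi$ give $\|b_j-b_{j-1}\|\le C\sqrt N2^{-j\beta}$. The vector $D(b_j-b_{j-1})$ lies in $H_j(z_j)$, whose dimension is at most $2M$. Hence

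$$|\xi^TDb_{j_1}|\le\sum_{j=0}^{j_1}\sqrt{2M}\,\lambda_j\|D(b_j-b_{j-1})\|\le\frac C{\sqrt N}\sum_{j\in\mathbb Z}\lambda_j2^{-j\beta}\le\frac{C2^{-j_0\beta}}{\sqrt N}\le C_1N^{-\alpha}.$$

As $j_1\to\infty$, we have $b_{j_1}\to\boldsymbol\psi(x)$. By density and continuity, $|\xi^TD\boldsymbol\psi(x)|\le C_1N^{-\alpha}$ on all of $K_i$. Thus $B'\subset B(C_1N^{-\alpha})$, which proves (2.4).

By (2.4), Lemma 2.1 (2) and symmetry, each trial with $\nu\ge C_1$ succeeds with probability at least $1/4$. Conditionally on the earlier rounds, the accepted $\nu$ therefore has expectation at most $C_1+5$.

Before normalization, the total mass is at least $1/2$ and differs from one by at most $\nu N^{-\alpha}$. So the round changes each integral by at most $(1+\max_i\sup|\psi^i|)\nu N^{-\alpha}$. Since $N\ge S/3$, it multiplies the number of atoms by at most $1-c_0/6$. Hence there are $O(\log S_0)$ rounds, and the sum of $N^{-\alpha}$ over them is at most $CL^{-\alpha}$. This proves the first two assertions.

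Finally, uniform continuity gives a finite distribution whose integrals differ from those of $P$ by at most $L^{-\alpha}$. Starting from it, we obtain (2.3). □

**Remark 2.1.** *Running Algorithm 2.1 on subsets of the $K_i$ only enlarges $B(\Delta)$, so the estimates remain valid on those subsets. Suppose that the $\psi^i$ are Lipschitz in $x$, uniformly in $\omega$. Then one may use grids of mesh $L^{-\alpha}$. By Hoeffding's inequality, one may also start from $\lceil L^{2\alpha}\log L\rceil$ independent samples of $P$. The expected uniform error remains $O(L^{-\alpha})$. The selection then takes an expected number $O(\log L)$ of convex quadratic programs, whose size is polynomial in $L$ for fixed $n$.*

The next proposition gives a criterion for order $5/2$. Its proof uses Minty's parametrization [14], in the manner of Dudley's approximation of convex bodies [5].

**Proposition 2.2.** *Let $K$ be a closed ball, and let $\psi:K\times\Omega\to\mathcal R$ be continuous, with $\psi(\cdot,\omega)$ continuously differentiable on $\operatorname{int}K$. Suppose that there is $\Lambda>0$ such that, for each $\omega$, some $\Lambda$-Lipschitz function $\kappa_\omega$ makes all the functions $\kappa_\omega\pm\partial_i\psi(\cdot,\omega)$, $i=1,\dots,n$, convex on $\operatorname{int}K$. Then $\psi$ has order $5/2$ on $K$.*

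*Proof.* Given $\omega_1,\dots,\omega_N$, write $\psi_l=\psi(\cdot,\omega_l)$, $\kappa_l=\kappa_{\omega_l}$ and $\bar\kappa=N^{-1}\sum_l\kappa_l$. Each $\kappa_l$ is convex. Let $Z$ be the dense set of interior points at which all the convex functions $\kappa_l\pm\partial_i\psi_l$ are differentiable. On $Z$, define

$$\Gamma(x)=x+\nabla\bar\kappa(x),\qquad d(x,x')=\|\Gamma(x')-\Gamma(x)\|.$$

The set $\Gamma(Z)$ lies in $K+\Lambda U\subset\mathcal R^n$, so (a) holds.

Fix $x,x'\in Z$, and write $p=x'-x$ and $d=d(x,x')$. Since $\nabla\bar\kappa$ is monotone, both $\|p\|$ and $\|\nabla\bar\kappa(x')-\nabla\bar\kappa(x)\|$ are at most $d$. The function

$$b_l(t)=\kappa_l(x+tp)-\kappa_l(x)-t\nabla\kappa_l(x)^Tp$$

is nonnegative and nondecreasing on $[0,1]$. Moreover,

$$b_l(1)\le2\Lambda d,\qquad\frac1N\sum_lb_l(1)\le(\nabla\bar\kappa(x')-\nabla\bar\kappa(x))^Tp\le d^2.$$

It follows that

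$$\sum_lb_l(1)^2\le2\Lambda Nd^3.\tag{2.5}$$

The gradient inequalities for $\kappa_l\pm\partial_i\psi_l$ give

$$|\partial_i\psi_l(x+tp)-\partial_i\psi_l(x)-t\nabla\partial_i\psi_l(x)^Tp|\le b_l(t)\le b_l(1).$$

We multiply the expression inside the absolute value by $p_i$, sum over $i$ and integrate over $[0,1]$. This yields

$$\big|\psi_l(x')-\psi_l(x)-\nabla\psi_l(x)^Tp-\tfrac12p^T\nabla^2\psi_l(x)p\big|\le\sqrt n\,d\,b_l(1).$$

Let $H(x)$ be spanned by $\boldsymbol\psi(x)$ and its first and second partial derivatives. Its dimension is at most $1+n+n^2$. By (2.5), $\operatorname{dist}(\boldsymbol\psi(x'),H(x))\le\sqrt{2n\Lambda N}\,d^{5/2}$, which is (b). □

We will construct $\kappa_\omega$ from a special case of the mixing lemma of Veselý and Zajíček [24]. We include a proof because we need uniform constants.

**Lemma 2.2.** *Let $w_1,\dots,w_m$ be $C^2$ functions on an open convex set, with $\|\nabla^2w_a\|\le\Lambda$ for some $\Lambda>0$. Let $w$ be continuous, with $w(x)\in\{w_1(x),\dots,w_m(x)\}$ for all $x$. Then $\kappa\pm w$ are convex, where*
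$$\kappa(x)=\sum_{a<b}|w_a(x)-w_b(x)|+m^2\Lambda\|x\|^2 .$$

*Proof.* Fix $x$ and a unit vector $p$, and write $D_t\varphi=\varphi(x+tp)-2\varphi(x)+\varphi(x-tp)$. For small $t>0$, continuity gives indices $a,b$ such that
$$w(x+tp)=w_a(x+tp),\qquad w(x-tp)=w_b(x-tp),\qquad w_a(x)=w_b(x)=w(x).$$
Hence
$$|D_tw|\le|D_tw_a|+|w_a-w_b|(x-tp)\le\Lambda t^2+D_t|w_a-w_b|.$$

For any pair $a',b'$, the triangle inequality gives
$$D_t|w_{a'}-w_{b'}|\ge-|D_t(w_{a'}-w_{b'})|\ge-2\Lambda t^2.$$
Therefore $D_t(\kappa\pm w)\ge(m^2+m-1)\Lambda t^2>0$ for all small $t$.

If $\kappa\pm w$ exceeded one of its chords, the difference would have a maximum in the interior of the segment. The second differences at that point would be nonpositive, a contradiction. □

## 3 Smoothing Approximation for the Lower Level

Let $\mathcal L(x,u,y,\omega)=g(x,u,\omega)-y^Th(x,u,\omega)$. We call $z=(u,y)$ a KKT pair of $Q(x,\omega)$ if

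$$\nabla_u\mathcal L=0,\qquad y\ge0,\qquad h\le0,\qquad y^Th=0.\tag{3.6}$$

The LICQ holds at $u$ if the gradients $\nabla_uh_j$ of the active constraints are linearly independent. The Mangasarian-Fromovitz constraint qualification (MFCQ) holds if some vector has a negative inner product with each of these gradients.

**Assumption A.** The gradients $\nabla_ug$ and $\nabla_uh$ exist and are continuous in $(x,u,\omega)$. For all $(x,\omega)$ and $y\ge0$, the function $g(x,\cdot,\omega)$ is pseudo-concave and $y^Th(x,\cdot,\omega)$ is quasi-convex.

**Assumption B.** For all $(x,\omega)$, the solution set of $Q(x,\omega)$ is nonempty and bounded, and the MFCQ holds at each of its points.

These correspond to Assumptions A and B of [11], without uniqueness of the solution. They are in force throughout the rest of the paper. For the rates, we need one of the following in addition.

**Assumption C1.** The functions $f,g,h$ are of class $C^3$, and every $x\in X^*$ is *nondegenerate*. This means that, for every $\omega$, problem $Q(x,\omega)$ has a unique solution, the LICQ holds there, and $\nabla^2_{uu}\mathcal L$ is negative definite at the KKT pair.

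**Assumption C2.** The functions $f,g,h$ are of class $C^2$, $g$ is concave in $u$, and each $h_j$ is convex in $u$. Moreover, $g$ and $h$ extend to functions on $\mathcal R^{n+r+s}$ that are definable on every ball.

**Lemma 3.1.** *The solutions of $Q(x,\omega)$ are exactly the $u$-components of its KKT pairs, and $v$ is continuous. For compact $K\subset\mathcal R^n$, the set of $(x,\omega,u,y)$ satisfying (3.6) with $x\in K$ is compact.*

*Proof.* Condition (3.6) is necessary by the MFCQ. Conversely, let (3.6) hold and let $u'$ be feasible. Quasi-convexity of $y^Th$ gives $\nabla_ug^T(u'-u)\le0$, and pseudo-concavity gives $g(x,u',\omega)\le g(x,u,\omega)$.

Let $(x_\nu,\omega_\nu)\to(\bar x,\bar\omega)$, and let $\bar u$ solve $Q(\bar x,\bar\omega)$. By the MFCQ, there are points $u'$ arbitrarily close to $\bar u$ with $h(\bar x,u',\bar\omega)<0$. Each remains feasible for large $\nu$, so $v$ is lower semicontinuous. Hence, if $u_\nu$ solves $Q(x_\nu,\omega_\nu)$, every accumulation point of $\{u_\nu\}$ solves $Q(\bar x,\bar\omega)$.

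Let $R$ exceed the diameter of the solution set of $Q(\bar x,\bar\omega)$. Suppose that $\|u_\nu-\bar u\|\ge R$ infinitely often, and take $u'_\nu\in[\bar u,u_\nu]$ at distance $R$ from $\bar u$. Since $g$ is quasi-concave and $h_j$ is quasi-convex in $u$,

$$g(x_\nu,u_\nu',\omega_\nu)\ge\min\{v(x_\nu,\omega_\nu),g(x_\nu,\bar u,\omega_\nu)\},\qquad h_j(x_\nu,u_\nu',\omega_\nu)\le h_j(x_\nu,\bar u,\omega_\nu)_+ .$$

An accumulation point of $\{u'_\nu\}$ is then a solution at distance $R$ from $\bar u$, which is impossible. Thus $\{u_\nu\}$ is bounded, and $v$ is continuous.

If corresponding multipliers $y_\nu$ were unbounded, normalization would give $0\ne\hat y\ge0$ with $\nabla_uh\,\hat y=0$ and $\hat y^Th=0$ at a solution of $Q(\bar x,\bar\omega)$. This contradicts the MFCQ. Since (3.6) defines a closed set, compactness follows. □

In particular, $X^*$ is nonempty and compact. For $\varepsilon>0$, let $\phi_\varepsilon(a,b)=\frac12\big(a+b-\sqrt{(a-b)^2+4\varepsilon^2}\big)$. The smoothed system of [11] is

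$$\nabla_u\mathcal L(x,u,y,\omega)=0,\qquad\phi_\varepsilon(y_j,-h_j(x,u,\omega))=0,\quad j=1,\dots,J.\tag{3.7}$$

Its last $J$ equations say that $h_j<0$ and $y_j=-\varepsilon^2/h_j$. So (3.7) describes the stationary points of the barrier function $g+\varepsilon^2\sum_j\log(-h_j)$.

We do not assume that (3.7) is uniquely solvable, and specify a solution as follows. Fix $\rho$ such that $\|u\|<\rho$ for all solutions of $Q(x,\omega)$ with $(x,\omega)\in X\times\Omega$. Among the maximizers of the barrier function over $\rho U$, let $u(\varepsilon,x,\omega)$ be one with the least value of $g$. Put

$$v_\varepsilon(x,\omega)=g(x,u(\varepsilon,x,\omega),\omega).$$

These maximizers are those of the continuous function $\exp(g/\varepsilon^2)\prod_j(-h_j)_+$, whose maximum over $\rho U$ is positive. They therefore form a nonempty compact set that depends upper semicontinuously on $(x,\omega)$. Hence $v_\varepsilon$ is well defined and lower semicontinuous. Clearly $v_\varepsilon\le v$.

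**Proposition 3.1.** *(1) For all small $\varepsilon$ and all $(x,\omega)\in X\times\Omega$, the point $u(\varepsilon,x,\omega)$, with $y_j=-\varepsilon^2/h_j$, solves (3.7). Moreover, $v_\varepsilon\to v$ uniformly on $X\times\Omega$ as $\varepsilon\to0$.*

*(2) Under Assumption C1 or C2, there is a neighborhood $O$ of $X^*$ such that $v-v_\varepsilon\le J\varepsilon^2$ on $(O\cap X)\times\Omega$ for all small $\varepsilon$.*

*Proof.* By compactness, it suffices to check the assertions along sequences with $\varepsilon_\nu\to0$, $(x_\nu,\omega_\nu)\to(\bar x,\bar\omega)$ and $u_\nu=u(\varepsilon_\nu,x_\nu,\omega_\nu)\to\bar u$. For (2), we may take $\bar x\in X^*$.

Compare the barrier values at $u_\nu$ and at any $u'\in\rho U$ with $h(\bar x,u',\bar\omega)<0$. The logarithms are bounded above, so $g(\bar x,\bar u,\bar\omega)\ge g(\bar x,u',\bar\omega)$. Such points $u'$ approach a solution, so $\bar u$ solves $Q(\bar x,\bar\omega)$ and $\|\bar u\|<\rho$. Thus $u_\nu$ is an interior maximizer for large $\nu$, and (1) follows.

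As in Lemma 3.1, the multipliers $y_\nu$ are bounded, and each of their accumulation points forms a KKT pair with $\bar u$. Let $u_\nu^*$ solve $Q(x_\nu,\omega_\nu)$. For large $\nu$, the function $\mathcal L(x_\nu,\cdot,y_\nu,\omega_\nu)$ is concave on $[u_\nu,u^*_\nu]$. Under C2 this is immediate. Under C1 it holds because $u^*_\nu\to\bar u$ and $(u_\nu,y_\nu)$ tends to the unique KKT pair. Since $u_\nu$ is stationary, we obtain the usual duality gap estimate

$$v(x_\nu,\omega_\nu)\le\mathcal L(x_\nu,u_\nu^*,y_\nu,\omega_\nu)\le\mathcal L(x_\nu,u_\nu,y_\nu,\omega_\nu)=v_{\varepsilon_\nu}(x_\nu,\omega_\nu)+J\varepsilon_\nu^2.\qquad\square$$

We now turn to the order of $v$.

**Lemma 3.2.** *Let $g,h$ be of class $C^2$ and let $K\subset\mathcal R^n$ be compact. There is a constant $C$ with the following property. Let $x,x'\in K$, and let $z=(u,y)$ and $z'=(u',y')$ be KKT pairs of $Q(x,\omega)$ and $Q(x',\omega)$. If $\mathcal L(x,\cdot,y,\omega)$ and $\mathcal L(x',\cdot,y',\omega)$ are concave on $[u,u']$, then*

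$$\big|v(x',\omega)-v(x,\omega)-\nabla_x\mathcal L(x,z,\omega)^T(x'-x)\big|\le C\|x'-x\|\big(\|x'-x\|+\|z'-z\|\big).\tag{3.8}$$

*Proof.* We suppress $\omega$. Feasibility of $u'$ gives $v(x')\le\mathcal L(x',u',y)$, and concavity gives $\mathcal L(x,u',y)\le\mathcal L(x,u,y)=v(x)$. Together with the symmetric inequalities, this yields

$$\mathcal L(x',u,y')-\mathcal L(x,u,y')\le v(x')-v(x)\le\mathcal L(x',u',y)-\mathcal L(x,u',y).$$

Apply the mean value theorem in $x$ to both bounds. The KKT pairs are bounded by Lemma 3.1, and $\nabla_x\mathcal L$ is Lipschitz in $(x,z)$ on bounded sets, uniformly in $\omega$. This gives (3.8). □

**Proposition 3.2.** *Let $g,h$ be of class $C^3$, and let $\bar x$ be nondegenerate. Then $v$ has order $5/2$ on some closed ball of positive radius centered at $\bar x$.*

*Proof.* Fix $\bar\omega$, and let $\bar z=(\bar u,\bar y)$ be the KKT pair of $Q(\bar x,\bar\omega)$. Consider the index sets $I$ with
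$$\{j\mid\bar y_j>0\}\subset I\subset\{j\mid h_j(\bar x,\bar u,\bar\omega)=0\}.$$
For each of them, $\bar z$ solves the system

$$\nabla_u\mathcal L=0,\qquad h_j=0\ \ (j\in I),\qquad y_j=0\ \ (j\notin I).\tag{3.9}$$

The Jacobian of (3.9) in $z$ is nonsingular there, by the LICQ and negative definiteness. We apply the implicit function theorem, with $\omega$ as a continuous parameter. It gives an open ball $O$ around $\bar x$ and a neighborhood $\Omega'$ of $\bar\omega$ in $\Omega$ on which (3.9) has a unique solution $z_I(x,\omega)$ near $\bar z$. This solution is $C^2$ in $x$. After shrinking $O\times\Omega'$, its first and second derivatives are bounded on that set.

By Lemma 3.1, after a further shrinking, all KKT pairs for $(x,\omega)\in O\times\Omega'$ are as close to $\bar z$ as we wish. Each of them therefore equals $z_I(x,\omega)$, where $I$ is its active set. The LICQ persists, and $\mathcal L$ is strictly concave in $u$ near $\bar z$.

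If $(u,y)$ and $(u',y')$ are KKT pairs for the same $(x,\omega)$, then
$$v(x,\omega)\le\mathcal L(x,u',y,\omega)\le\mathcal L(x,u,y,\omega)=v(x,\omega).$$
Strict concavity gives $u'=u$, and the LICQ gives $y'=y$. So the KKT pair $z(x,\omega)$ is unique, and it is continuous by Lemma 3.1. By (3.8), $v(\cdot,\omega)$ is continuously differentiable on $O$, with gradient $\nabla_x\mathcal L(x,z(x,\omega),\omega)$.

Thus $\partial_iv(\cdot,\omega)$ is a continuous selection from at most $2^J$ functions
$$x\mapsto(\partial_i\mathcal L)(x,z_I(x,\omega),\omega).$$
These are $C^2$, with first and second derivatives bounded uniformly in $\omega\in\Omega'$. Lemma 2.2 gives uniformly Lipschitz convex functions $\kappa_{\omega,i}$ such that $\kappa_{\omega,i}\pm\partial_iv(\cdot,\omega)$ are convex on $O$. Put $\kappa_\omega=\sum_i\kappa_{\omega,i}$.

Finitely many sets $\Omega'$ cover $\Omega$. Proposition 2.2 applies on any closed ball around $\bar x$ that lies in all the corresponding balls $O$. □

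Under Assumption C2, the KKT pairs may be nonunique and may jump. We control the jumps by the following known result.

**Lemma 3.3.** *Let $S_x$, $x\in\mathcal R^n$, be the fibers of a definable subset of $\mathcal R^n\times\mathcal R^m$. There is a constant $M$ such that, for every Borel probability measure $\mu$ on $\mathcal R^m$ and $0<t\le1$, any set of parameters with pairwise $\mu(S_x\triangle S_{x'})>t$ has at most $Mt^{-n}$ elements.*

Indeed, the fibers cut out $O(N^n)$ subsets of any $N$ points [1, Theorem 1.1]. The conclusion is then Haussler's packing lemma [7], in its form for shatter functions (see [6]). That lemma is stated for finite ground sets, and passes to $\mu$ on taking a large sample.

**Proposition 3.3.** *Under Assumption C2, $v$ has order $3/2$ on $X$.*

*Proof.* For $(x,\omega)\in X\times\Omega$, let $z(x,\omega)$ be the lexicographically least KKT pair, and put $\zeta(x,\omega)=(x,z(x,\omega))$. By Lemma 3.1, $\zeta$ takes values in a cube $[-R,R]^m$, where $m=n+r+J$.

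The map $\zeta$ has a definable extension. To obtain one, impose (3.6) on the extended data within a large ball, take the lexicographically least solution where one exists, and take zero elsewhere. Using this extension, put
$$S_x=\{(\omega,i,t)\mid i\in\{1,\dots,m\},\ t\le\zeta_i(x,\omega)\}.$$

Given $\omega_1,\dots,\omega_N$, take $Z=X$ and define

$$d(x,x')=\frac1N\sum_ld_l,\qquad d_l=\|\zeta(x,\omega_l)-\zeta(x',\omega_l)\|_1 .$$

Let $\mu$ be the product of the empirical measure of the $\omega_l$ and the uniform distributions on $\{1,\dots,m\}$ and $[-R,R]$. Then $d(x,x')=2Rm\,\mu(S_x\triangle S_{x'})$. A maximal separated set is a net, so Lemma 3.3 gives (a).

Let $H(x)$ be spanned by $(v(x,\omega_l))_l$ and the $n$ vectors $((\partial_i\mathcal L)(x,z(x,\omega_l),\omega_l))_l$. We have $\|x-x'\|\le d(x,x')$ and $d_l\le2Rm$. By (3.8), the squared distance from $(v(x',\omega_l))_l$ to $H(x)$ is at most
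$$C\,d(x,x')^2\sum_ld_l^2\le CN\,d(x,x')^3.$$
This is (b). □

## 4 Algorithm and Its Convergence Analysis

We now combine the smoothing with a sequence of finite distributions.

**Algorithm 4.1.** *Choose $\varepsilon_k>0$ and $\delta_k\ge0$ tending to zero. For each $k$, choose a distribution $P_k$ on $\Omega$ with at most $L_k$ atoms $\omega_l$ and weights $p_l$. Compute a global solution $x^k$ of*

$$\begin{array}{ll}\min\limits_{x\in X}&\sum_lp_lf(x,\omega_l)\\ \text{s. t.}&\sum_lp_l\,g(x,u(\varepsilon_k,x,\omega_l),\omega_l)\le\delta_k.\end{array}\tag{4.10}$$

Let $F_k$ and $V_k$ be the expectations of $f$ and $v$ under $P_k$, and put

$$\Delta_k(x)=\max\{|F_k(x)-F(x)|,\ |V_k(x)-V(x)|\}.$$

**Lemma 4.1.** *If $\delta_k\ge\Delta_k(x^*)$ for some $x^*\in X^*$, then (4.10) is solvable, and every solution satisfies*

$$e(x^k)\le\delta_k+\Delta_k(x^k)+\sup_{\omega\in\Omega}(v-v_{\varepsilon_k})(x^k,\omega).\tag{4.11}$$

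*Proof.* The constraint function of (4.10) is lower semicontinuous and at most $V_k$. Since $V_k(x^*)\le\delta_k$, the feasible set is compact and contains $x^*$. So a solution exists, and $F_k(x^k)\le F_k(x^*)$. This gives $F(x^k)-F^*\le\Delta_k(x^k)+\delta_k$. The bound on $V(x^k)$ follows from $V(x^k)\le V_k(x^k)+\Delta_k(x^k)$ and the constraint of (4.10). □

**Theorem 4.1.** *Let Assumptions A and B hold. Suppose that $P_k\to P$ weakly and that $\delta_k\ge\Delta_k(x^*)$ for some $x^*\in X^*$ and all $k$. Then Algorithm 4.1 is well defined, and every accumulation point of $\{x^k\}$ is a global optimal solution of (1.1).*

*Proof.* The functions $f(x,\cdot)$ and $v(x,\cdot)$, $x\in X$, form a compact subset of $C(\Omega)$. Hence $\Delta_k\to0$ uniformly on $X$. By (4.11) and Proposition 3.1 (1), $e(x^k)\to0$. The conclusion follows from the continuity of $e$. □

**Remark 4.1.** *The algorithm of [11] has $P_k=P$ finite, $\varepsilon_k=\delta_k^2$ and $X=\mathcal R^n$. It assumes that (3.7) determines $u$ uniquely, so on compact sets its implicit function agrees with ours for small $\varepsilon$. Suppose that its iterates converge, and let $\hat x$ be any feasible point. Apply Theorem 4.1 on a ball containing $\hat x$ and the iterates. The limit is then feasible and no worse than $\hat x$. This recovers [11, Theorem 4.2] without the LICQ, negative definiteness or stability.*

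The next theorem is our main result.

**Theorem 4.2.** *Let Assumptions A and B hold, and let $P$ be any distribution on $\Omega$. Suppose that either Assumption C1 holds and $\alpha=\frac12+\frac5{2n}$, or Assumption C2 holds and $\alpha=\frac12+\frac3{2n}$.*

*Then there are a constant $C$ and distributions $P^{(L)}$, $L\ge2N_0$, each with at most $L$ atoms, with the following property. If $P_k=P^{(L_k)}$ and $\delta_k\ge CL_k^{-\alpha}$, then Algorithm 4.1 is well defined and*

$$e(x^k)\le2\delta_k+J\varepsilon_k^2\qquad\text{for all large }k.\tag{4.12}$$

*Every accumulation point of $\{x^k\}$ is thus a global optimal solution of (1.1). For $\delta_k=CL_k^{-\alpha}$ and $\varepsilon_k^2\le\delta_k$, we have $e(x^k)=O(L_k^{-\alpha})$.*

*Proof.* Under C1, Proposition 3.2 gives finitely many closed balls $K_i$, whose interiors cover $X^*$, on which $v$ has order $5/2$. The function $f$ has the same order there, by Proposition 2.2 with $\kappa_\omega$ a large multiple of $\|x\|^2$.

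Under C2, take the single set $K_1=X$. Then $v$ has order $3/2$ by Proposition 3.3. So does $f$, by first order Taylor expansion with $d$ the Euclidean distance, which is bounded on $X$.

In both cases, choose an open neighborhood $O$ of $X^*$ such that $O\cap X\subset\bigcup_iK_i$ and Proposition 3.1 (2) holds. Choose $\eta>0$ with $e\ge3\eta$ on $X\setminus O$. By uniform continuity, there is a finite set $Y\subset X$ such that each $x\in X$ has some $x'\in Y$ with

$$|f(x,\omega)-f(x',\omega)|\le\eta,\qquad|v(x,\omega)-v(x',\omega)|\le\eta\qquad(\omega\in\Omega).$$

Apply Proposition 2.1 to $f$ and $v$ on the sets $K_i$ and on the singletons of $Y$. We obtain $C$ and $P^{(L)}$ such that

$$\Delta_k\le CL_k^{-\alpha}\le\delta_k\ \text{ on }(O\cap X)\cup Y,\qquad\Delta_k\le2\eta+\delta_k\ \text{ on }X.$$

Lemma 4.1 therefore applies. The second estimate, (4.11) and Proposition 3.1 (1) give $\limsup_ke(x^k)\le2\eta$. Hence $x^k\in O$ for large $k$. The first estimate, (4.11) and Proposition 3.1 (2) now give (4.12). □

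**Remark 4.2.** *Suppose that C2 holds, or that C1 holds and every $x\in X$ is nondegenerate. Then the sets $K_i$ can be chosen to cover $X$, and $\Delta_k\le CL_k^{-\alpha}$ on all of $X$, with $C$ independent of $P$. By Remark 2.1, scenarios with expected error of this order are obtained by running Algorithm 2.1 for $f$ and $v$ on a grid in $X$. If nondegeneracy holds only near $X^*$, the construction uses a neighborhood of $X^*$, and Theorem 4.2 is an existence statement.*

We finally show that both orders are sharp, even if the scenarios are chosen with full knowledge of the problem. The Fourier argument is of the kind used in [3] and in discrepancy theory [13].

**Theorem 4.3.** *Let $n\ge1$, $m\in\{1,2\}$ and $\alpha=\frac12+\frac{2m+1}{2n}$. There are $c\in(0,1]$ and data $f,g,h,X,\Omega,P$, with $r=2$ and $s=n$, such that the following statements hold.*

*(1) For each $\tau\in(0,1]$, the problem with $g+\tau$ in place of $g$ is feasible and satisfies Assumptions A and B. It satisfies C2 if $m=1$. It satisfies C1, with every $x$ nondegenerate, if $m=2$.*

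*(2) Let $L\ge1$ and $\tau=cL^{-\alpha}$. For every distribution on $\Omega$ with at most $L$ atoms, every $\varepsilon_k>0$ and every $\delta_k\ge0$, each solution $x^k$ of (4.10) satisfies $e(x^k)\ge cL^{-\alpha}$.*

*Proof.* Let $\Omega=U\subset\mathcal R^n$, and let $P$ have density proportional to $(1-\|\omega\|^2)^{(n+3)/2}$. For every unit vector $\theta$, the density of $\theta^T\omega$ is proportional to $(1-t^2)_+^{n+1}$. Hence
$$W(t)=E_P[(t-\theta^T\omega)_+^m]$$
is independent of $\theta$, piecewise polynomial and of class $C^3$.

Write $x=(x',x_n)$, and let $X=\{x\mid\|x'\|\le1,\ |x_n|\le6\}$ and $f=x_n$. Put

$$\theta(x')=\frac{(2x',\,1-\|x'\|^2)}{1+\|x'\|^2},\qquad a_1=x_n-2-\theta(x')^T\omega,\qquad a_2=-x_n-2-\theta(x')^T\omega,$$

$$b(x)=W(-x_n-2)-W(x_n-2)-(x_n-5)_+^4 .$$

For $\|x'\|\le1$, the vector $\theta(x')$ ranges over a closed hemisphere $\Theta$; for $n=1$, we read $\Theta=\{1\}$. Define

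$$\begin{array}{lll}g=a_1u_1-u_2+b,&h=(-u_1,\ u_1-1,\ -u_2,\ a_2-u_2),&\text{if }m=1,\\ g=2a_1u_1-u_1^2-u_2^2+b,&h=(-u_1,\ a_2-u_2),&\text{if }m=2.\end{array}$$

After adding $\tau$ to $g$, we have

$$v=(a_1)_+^m-(a_2)_+^m+b+\tau,\qquad V(x)=\tau-(x_n-5)_+^4.$$

The points of $X$ with $x_n=6$ are feasible, and the data are semialgebraic and of class $C^3$. For $m=1$, the lower level is a strictly feasible linear program with a nonempty bounded solution set. For $m=2$, its constraint gradients are independent and $\nabla_{uu}^2\mathcal L=-2I$. This proves (1).

Let $P_k$ have at most $L$ atoms, and put

$$\mu=P_k-P,\qquad D_\theta(t)=\int(t-\theta^T\omega)_+^m\,d\mu(\omega),\qquad\Delta=\max_{\theta\in\Theta,\ |t|\le2}|D_\theta(t)|.$$

We claim that $\Delta\ge cL^{-\alpha}$. Fix a smooth function $\chi$, supported in $(-2,2)$ and equal to one on $[-1,1]$. For a Schwartz function $\varphi$ on $\mathcal R$, Taylor's formula gives

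$$\int\varphi(\theta^T\omega)\,d\mu(\omega)=\frac{(-1)^{m+1}}{m!}\int_{-2}^2(\chi\varphi)^{(m+1)}(t)D_\theta(t)\,dt.$$

For $\theta\in\Theta$, the right side has absolute value at most $C\Delta\|\varphi\|_{H^{m+1}}$, where $H^{m+1}$ is the $L^2$ Sobolev space. By duality, the Fourier transform of $\mu$ satisfies

$$\int_{\mathcal R}|\hat\mu(\lambda\theta)|^2(1+\lambda^2)^{-m-1}d\lambda\le C\Delta^2 .$$

Let $\sigma=n\alpha=m+1+(n-1)/2$. Then $|\lambda|^{n-1}(1+\lambda^2)^{-\sigma}\le(1+\lambda^2)^{-m-1}$. Integrating over $\Theta$ and using polar coordinates, we obtain

$$\|\mu\|_{H^{-\sigma}(\mathcal R^n)}\le C\Delta.\tag{4.13}$$

Divide a fixed cube in $\frac12U$ into $q^n$ equal cubes, where $q=\lceil(2L)^{1/n}\rceil$. At least half of them have no atom of $P_k$ in their interior. Place in each of these a rescaled copy of a fixed nonnegative smooth bump of height one, and let $\Phi$ be the sum.

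The density of $P$ is bounded away from zero on $\frac12U$, so $|\int\Phi\,d\mu|=\int\Phi\,dP\ge c'$ for a constant $c'>0$. For integers $j\ge0$, we have $\|\Phi\|_{H^j}\le C_jq^j$, and interpolation gives $\|\Phi\|_{H^\sigma}\le Cq^\sigma$. By (4.13),
$$c'\le C\Delta q^\sigma\le C\Delta L^\alpha.$$
This proves the claim, with a constant $c\in(0,1]$ independent of $L$, $P_k$ and $\tau$.

Now let $\tau=cL^{-\alpha}$. We have
$$V_k(x)-V(x)=D_{\theta(x')}(x_n-2)-D_{\theta(x')}(-x_n-2),$$
and $D_\theta$ vanishes on $(-\infty,-1]$. For $x_n=\pm(t+2)$ with $|t|\le2$, this difference equals $\pm D_{\theta(x')}(t)$. Thus some $x\in X$ with $|x_n|\le4$ has $V_k(x)=\tau-\Delta\le0$. Since $v_{\varepsilon_k}\le v$, this point is feasible for (4.10). Every solution of (4.10) therefore has $x^k_n\le4$, and $e(x^k)\ge V(x^k)=\tau$. □

Adding $\tau$ to $g$ changes neither $\Delta_k$ nor $v-v_\varepsilon$. The constants in the upper bound can therefore be taken independent of $\tau$ on this family, and the two bounds match up to a constant factor.

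## 5 Final Remarks

Under Assumptions A and B, the smoothing implicit programming method converges globally for every compactly supported distribution. Under C1 or C2, its best worst-case order in the number of scenarios is given by (1.2).

The rates count the scenarios in (4.10). They do not count the work of selecting them or of solving (4.10) globally, and the constants may be large. The lower bounds use $s=n$ and do not exclude faster convergence for particular problems. We do not know whether definability can be removed from C2.

**Example.** Consider the quadratic lower level problems discussed in [11],

$$g=\tfrac12u^TB(x,\omega)u+c(x,\omega)^Tu+d(x,\omega),\qquad h=A(x,\omega)^Tu+b(x,\omega),$$

with $B$ symmetric, now under an arbitrary distribution on $\Omega$.

(1) Suppose that $f$ and the coefficients are of class $C^3$, $B$ is negative definite, and $A$ has full column rank. Then Assumptions A, B and C1 hold, and every $x$ is nondegenerate. Accuracy $e(x)\le\eta$ is reached with $O(\eta^{-2n/(n+5)})$ scenarios.

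(2) Suppose that $f$ and the coefficients are real analytic, $B$ is negative semidefinite, and each index set is bounded and contains a point with $h<0$. Then Assumptions A, B and C2 hold, although the LICQ and uniqueness may fail. Now $O(\eta^{-2n/(n+3)})$ scenarios suffice.

For $n=3$, these numbers are $O(\eta^{-3/4})$ and $O(\eta^{-1})$, whatever the dimension of $\omega$. The corresponding Monte Carlo order is $\eta^{-2}$.

## References

[1] M. Aschenbrenner, A. Dolich, D. Haskell, D. Macpherson and S. Starchenko, Vapnik-Chervonenkis density in some theories without the independence property, I, *Trans. Amer. Math. Soc.* 368 (2016) 5889–5949.

[2] P. Borges, C. Sagastizábal and M. Solodov, A regularized smoothing method for fully parameterized convex problems with applications to convex and nonconvex two-stage stochastic programming, *Math. Program.* 189 (2021) 117–149.

[3] J. Bourgain, J. Lindenstrauss and V. Milman, Approximation of zonoids by zonotopes, *Acta Math.* 162 (1989) 73–141.

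[4] L. van den Dries and C. Miller, Geometric categories and o-minimal structures, *Duke Math. J.* 84 (1996) 497–540.

[5] R.M. Dudley, Metric entropy of some classes of sets with differentiable boundaries, *J. Approx. Theory* 10 (1974) 227–236.

[6] J. Fox, J. Pach, A. Sheffer, A. Suk and J. Zahl, A semi-algebraic version of Zarankiewicz's problem, *J. Eur. Math. Soc.* 19 (2017) 1785–1810.

[7] D. Haussler, Sphere packing numbers for subsets of the Boolean $n$-cube with bounded Vapnik-Chervonenkis dimension, *J. Combin. Theory Ser. A* 69 (1995) 217–232.

[8] H. Heitsch, H. Leövey and W. Römisch, Are quasi-Monte Carlo algorithms efficient for two-stage stochastic programs?, *Comput. Optim. Appl.* 65 (2016) 567–603.

[9] R. Henrion and W. Römisch, Problem-based optimal scenario generation and reduction in stochastic programming, *Math. Program.* 191 (2022) 183–205.

[10] X. Hu and J. Nie, Polynomial optimization relaxations for generalized semi-infinite programs, arXiv:2303.14308.

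[11] C. Ling, X. Chen, M. Fukushima and L. Qi, A smoothing implicit programming approach for solving a class of stochastic generalized semi-infinite programming problems, *Pac. J. Optim.* 1 (2005) 127–145.

[12] J. Matoušek, Improved upper bounds for approximation by zonotopes, *Acta Math.* 177 (1996) 55–73.

[13] J. Matoušek, *Geometric Discrepancy*, Springer-Verlag, Berlin, 1999.

[14] G.J. Minty, Monotone (nonlinear) operators in Hilbert space, *Duke Math. J.* 29 (1962) 341–346.

[15] A. Mitsos and A. Tsoukalas, Global optimization of generalized semi-infinite programs via restriction of the right hand side, *J. Global Optim.* 61 (2015) 1–17.

[16] H.D. Nguyen, J. Westerhout and X. Guo, On rates of convergence for sample average approximations without smoothness, arXiv:2604.25153.

[17] G. Pagès, A space quantization method for numerical integration, *J. Comput. Appl. Math.* 89 (1998) 1–38.

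[18] T. Rothvoss, Constructive discrepancy minimization for convex sets, *SIAM J. Comput.* 46 (2017) 224–234.

[19] A. Shapiro, D. Dentcheva and A. Ruszczyński, *Lectures on Stochastic Programming: Modeling and Theory*, SIAM, Philadelphia, 2009.

[20] Z. Šidák, Rectangular confidence regions for the means of multivariate normal distributions, *J. Amer. Statist. Assoc.* 62 (1967) 626–633.

[21] J.W. Siegel, Optimal approximation of zonoids and uniform approximation by shallow neural networks, arXiv:2307.15285.

[22] O. Stein and G. Still, Solving semi-infinite optimization problems with interior point techniques, *SIAM J. Control Optim.* 42 (2003) 769–788.

[23] O. Stein and A. Winterfeld, Feasible method for generalized semi-infinite programming, *J. Optim. Theory Appl.* 146 (2010) 419–443.

[24] L. Veselý and L. Zajíček, Delta-convex mappings between Banach spaces and applications, *Dissertationes Math.* 289 (1989).
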